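# Differentially Private Non-convex Empirical Risk Minimization: An Almost Tight Gradient Norm Bound at Polynomial Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient norm that a differentially private algorithm can guarantee for the average of $n$ smooth, Lipschitz, non-convex losses on $\mathbb R^p$. The best published lower bound is the convex one, of order $\sqrt p/(n\epsilon)$. We prove that, for every $\eta>0$, every $(\epsilon,\delta)$-private algorithm has worst-case gradient norm $\Omega(p^{1-\eta}/(n\epsilon))$ once $n\epsilon$ exceeds a polynomial in $p$. The exponential mechanism attains $\tilde O(p/(n\epsilon))$, so this determines the optimal rate up to a factor $p^\eta\log(n\epsilon)$. The convex rate is already unattainable, by a polynomial factor, when $n\epsilon\ge p^{1.01}$. The algorithm may see every individual loss in full, and there is no limit on its running time.

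## 1 Introduction

Private learning is often carried out with non-convex losses, where the usual goal is a point with a small gradient. Wang, Ye and Xu [17] analyzed noisy gradient descent under this measure and left the lower bound as an open problem. Their upper bound has since been improved several times. The lower bound in the literature still comes from mean estimation and makes no use of non-convexity.

**Problem Setting.** A dataset $D=\{z_1,\dots,z_n\}$ from a universe $\mathcal X$ defines the empirical risk
$$F(x,D)=\frac1n\sum_{i=1}^n f(x,z_i),\qquad x\in\mathbb R^p .$$
Each $f(\cdot,z)$ is $1$-Lipschitz and $1$-smooth. We call $D$ *admissible* if $F(0,D)-\inf_xF(x,D)\le1$. An algorithm must be private on all datasets. Its utility is the largest value of $\mathbb E\|\nabla F(x^{\rm private},D)\|$ over admissible $D$.

We show that the optimal utility is almost $p/(n\epsilon)$ at polynomial sample sizes. For convex losses, allowing $\delta>0$ improves the dependence on the dimension from $p$ to $\sqrt p$. Without convexity, almost none of this gain survives.

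The proof is a reconstruction attack. We encode about $p^{1-\eta}$ secret bits in correlated records. No bit can be learned from the other people's records, yet every approximate stationary point reveals most of the bits. Section 4 states the bounds and Section 5 describes the construction. All proofs are in Appendix A.

## 2 Related Work

Table 1 lists the closest results. Lowy, Ullman and Wright [12] raise the question of whether the convex rate can be reached for general non-convex losses. Theorem 4.2 answers this negatively on $\mathbb R^p$. It is consistent with their upper bound, which grows with the diameter of the search region.

| Reference | Type | Gradient norm | Condition |
|---|---|---|---|
| [17, 18] | Upper | $(\sqrt p/(n\epsilon))^{1/2}$ | |
| [1, 16] | Upper | $(\sqrt p/(n\epsilon))^{2/3}$ | |
| [12] | Upper | $R^{1/3}p^{2/3}/(n\epsilon)$ | near-minimizer in a known set of diameter $R\ge1$ |
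| Exponential mechanism [13] | Upper | $p/(n\epsilon)$ | holds with $\delta=0$ |
| [1] | Lower | $\sqrt p/(n\epsilon)$ | holds for convex losses |
| **This paper** | Lower | $p^{1-\eta}/(n\epsilon)$ | $n\epsilon\ge p^{C(\eta)}$ |

*Table 1: Bounds under $(\epsilon,\delta)$-differential privacy, with logarithmic factors omitted.*

For the *excess risk* of non-convex losses, a lower bound of order $p/(n\epsilon)$ follows from private selection [6]. That argument hides the global minimum. We have to hide every stationary point, including saddles and maxima.

Several ideas in the proof come from earlier work:

- Hiding secrets in records and recovering them by adaptive queries goes back to [4, 8]. In our setting the queries are part of the loss, so the algorithm can inspect all of them.
- Our boxes are no-signaling boxes in the sense of [14].
- Lemma A.1 uses the homology covers of [2].
- Lemma A.3 is a weak form of the acyclic covers of Otto [11], which are related to the complexes of [10]. We include a short proof.
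- Periodic landscapes were used for hardness of stationary points in [9].
- Lemma 5.2 borrows random Fourier features [15] and the merging schedule of [3].

## 3 Preliminaries

**Notations.** We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ for the Euclidean norm. A *weighting* is a nonnegative function $w$ on a finite set, and $w(X)=\sum_{x\in X}w(x)$. We fix a $C^\infty$ step function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'>0$ on $(0,1)$.

**Definition 3.1.** A differentiable function is *$G$-Lipschitz* if its gradient has norm at most $G$. It is *$L$-smooth* if its gradient is $L$-Lipschitz.

**Definition 3.2** ([5])**.** An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* if
$$\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$$
for all events $S$ and all $D,D'$ that differ in one record.

If $D$ and $D'$ differ in $g$ records, the same inequality holds with $(g\epsilon,\,ge^{g\epsilon}\delta)$ in place of $(\epsilon,\delta)$. This is called group privacy.

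## 4 Differentially Private ERM with Non-convex Loss Function

### 4.1 Upper bound

The upper bound is a standard use of the exponential mechanism, included for comparison.

> **Algorithm 1** DP-Select$(F,\epsilon)$
>
> 1. Let $\mathcal W$ be a smallest $\frac1{n\epsilon}$-net of the ball of radius $n\epsilon$ around $0$.
> 2. Return $x\in\mathcal W$ with probability proportional to $\exp(-n\epsilon\|\nabla F(x,D)\|/4)$.

**Theorem 4.1.** Let $n\epsilon\ge2$. DP-Select is $(\epsilon,0)$-differentially private, and on admissible datasets
$$\mathbb E\|\nabla F(x,D)\|=O\Big(\frac{p\log(n\epsilon)}{n\epsilon}\Big).$$

### 4.2 Lower bound

**Theorem 4.2 (Main theorem).** For every $\eta\in(0,1/2)$ there is a constant $C$ with the following property. Suppose that
$$0<\epsilon\le1,\qquad 0\le\delta\le\epsilon/20,\qquad C\le k\le p,\qquad n\epsilon\ge p\,k^C .$$
Then there is a $1$-Lipschitz, $1$-smooth loss on $\mathbb R^p$, over a finite universe, such that every $(\epsilon,\delta)$-differentially private algorithm $\mathcal A$ has an admissible dataset $D$ with
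$$\Pr\left[\|\nabla F(\mathcal A(D),D)\|\ge\frac{\sqrt p\;k^{1/2-\eta}}{n\epsilon}\right]\ge\frac1{10}.$$

Taking $k=p$ and comparing with Theorem 4.1 gives the optimal rate.

**Corollary 4.3.** Let $\epsilon,\delta$ be as above, $p\ge C$, and $n\epsilon\ge p^{C+1}$. The optimal worst-case utility is
$$\Omega\Big(\frac{p^{1-\eta}}{n\epsilon}\Big)\qquad\text{and}\qquad O\Big(\frac{p\log(n\epsilon)}{n\epsilon}\Big).$$

**Remark 4.1.** Fix any $c>0$ and suppose only that $n\epsilon\ge p^{1+c}$. Taking $k$ to be a small power of $p$ gives the lower bound $\Omega(p^{1/2+c'}/(n\epsilon))$ for some $c'>0$ and all large $p$.

**Remark 4.2.** Theorem 4.2 allows $\delta$ to be as large as $\epsilon/20$, while Theorem 4.1 has $\delta=0$. The exponent of $p$ is therefore essentially the same over this whole range.

## 5 Construction of the Hard Instance

### 5.1 Boxes

**Definition 5.1.** A *box* for $k$ players with a finite input alphabet $\Sigma$ consists of:

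- disjoint finite sets $\Omega_{j,a}$ of *shares*, for $j\in[k]$ and $a\in\Sigma$, with union $\Omega$;
- for each $\sigma\in\Sigma^k$, a distribution $\mu_\sigma$ on $\prod_j\Omega_{j,\sigma_j}$.

For every $J\subseteq[k]$, the joint law of the shares of $J$ must depend only on $\sigma_J$.

Two shares are *adjacent* if they occur together in a tuple of positive probability under some $\mu_\sigma$. A *cut* is a pair of disjoint sets $V_0,V_1\subseteq\Omega$ with no adjacency between them. For binary inputs, a weighting is *balanced* if $w(\Omega_{j,0})=w(\Omega_{j,1})$ for all $j$.

One run of a box meets at most one side of a cut. The players whose shares fall in $V_0\cup V_1$ therefore all know the same bit, namely the side. This lets us replace many private bits by one.

**Lemma 5.1.** For every $B$ there is a binary-input box for $B$ players in which every balanced weighting $w$ has a cut with $w(V_0),w(V_1)\ge w(\Omega)/20$.

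The constant $1/20$ does not depend on $B$, which is why the final loss is only $p^\eta$.

### 5.2 Levers

Suppose that each of $N$ people controls a separate coordinate. The gradient of the average then has norm about $1/\sqrt N$, even if moving all coordinates together would lower the risk by a constant. The next lemma changes variables so that a prescribed joint move $\xi$ becomes visible in the Euclidean gradient. We call the pair $(\Pi,P)$ a *lever*.

**Lemma 5.2.** There is an absolute constant $C_0$ such that the following holds. Let $m,\Gamma\ge1$, let $\alpha,\nu\in(0,10^{-3}]$, and put $T=m\Gamma/(\alpha\nu)$. There are $d=O(m\log^2T)$ and $C^\infty$ maps
$$\Pi:\mathbb R^d\to[-C_0,C_0]^m,\qquad P:\mathbb R^d\times\mathbb R^m\to[0,\infty)$$
with these properties.

1. Each coordinate of $\Pi$ is $O(\log T)$-Lipschitz, and $\|\nabla_\xi P(x,\xi)\|\le\nu$. The value $P(0,\xi)$ and all first and second derivatives of $\Pi$ and $P$ are bounded by $T^{O(1)}$.
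2. Let $\|\xi\|_\infty\le1$ and $\|g\|_1\le\Gamma$. Suppose that the gradient of $\langle g,\Pi(\cdot)\rangle+P(\cdot,\xi)$ at $x$ has norm at most $\alpha$. Then
$$\langle g,\xi-\upsilon\rangle\ge-O(\Gamma\sqrt\alpha\,\log T)$$
for some $\upsilon\in[-C_0,C_0]^m$. Moreover, if $\upsilon_i\ne0$, then $|\Pi_i(x)|\ge1$ and $\upsilon_i$ has the sign of $\Pi_i(x)$.

### 5.3 Reading the inputs from a stationary point

We arrange boxes in $\ell$ levels. Each node keeps a weighting of shares and uses it to guess the bits of its $B$ children. A cut for this weighting defines one new bit, which the next level guesses. If a node guesses badly while the next level guesses well, the weighting can be improved. A lever turns this improvement into a large gradient.

**Theorem 5.3.** For every $B\ge2$ there is a constant $C_B$ such that the following holds for all $\ell\ge C_B$. Put $N=B^\ell$, $d=10^{5\ell}N$ and $T=N^{C_B}$. There are a binary-input box for $N$ players, a function $h_z:\mathbb R^d\to[-T,T]$ for each share $z$, a function $P:\mathbb R^d\to[0,\infty)$, and a continuous map $q:\mathbb R^d\to[0,1]^N$ with these properties.

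1. Each $h_z$ is $2^\ell$-Lipschitz and $T$-smooth. The function $P$ is $T$-Lipschitz and $T$-smooth, and $P(0)\le T$.
2. Let $(z_1,\dots,z_N)$ be in the support of $\mu_\sigma$, and let $H=P+\frac1N\sum_jh_{z_j}$. Then, for every $x$,
$$\|\nabla H(x)\|\le10^{-6\ell}\quad\Longrightarrow\quad\frac1N\sum_j|q_j(x)-\sigma_j|\le\frac1{10}.$$

## 6 Discussions

Corollary 4.3 settles the open problem of [17] at polynomial sample sizes, up to the factor $p^\eta\log(n\epsilon)$. It does not determine the rate for all $n$ and $p$. The constant $C(\eta)$ from our proof is extremely large, because the boxes come from iterated graph covers. The two upper bounds $(\sqrt p/(n\epsilon))^{2/3}$ and $p/(n\epsilon)$ cross at $n\epsilon=p^2$. We do not know whether the second is optimal down to that point, or whether the first is optimal below it. Our hard instance does not satisfy the Polyak-Lojasiewicz condition, and it would be interesting to know whether a similar bound holds for that class.

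## A Details and proofs

### A.1 Proof of Theorem 4.1

Put $\beta=1/(n\epsilon)$. The function $F(x,D)+\beta\|x\|$ has a minimizer $x_*$. Admissibility gives $\|x_*\|\le1/\beta$, and optimality gives $\|\nabla F(x_*,D)\|\le\beta$. Hence some point of $\mathcal W$ has gradient norm at most $2\beta$.

The score $\|\nabla F(x,D)\|$ has sensitivity at most $2/n$. The exponential mechanism [13] is therefore $\epsilon$-private, and its expected score exceeds the best score by at most $4\beta(1+\ln|\mathcal W|)$. Finally, $|\mathcal W|\le(3/\beta^2)^p$. ∎

### A.2 Proof of Theorem 4.2

Choose $B$ with $B^\eta\ge10^{12}$. Let $\ell$ be the largest integer with $d=(10^5B)^\ell\le k$. If $C$ is large enough, Theorem 5.3 applies. Put
$$M=\lfloor p/d\rfloor,\qquad g=\lfloor1/\epsilon\rfloor,\qquad\theta=gN/n .$$
Then $M\theta\le p/(n\epsilon)\le k^{-C}$, so we may assume that $3M\theta T^2\le1$.

**The loss.** Split off $M$ blocks $x_1,\dots,x_M\in\mathbb R^d$ of $x$, and ignore the remaining coordinates. A record is either $\bot$ or a pair $(i,z)$, with $i\in[M]$ and $z$ a share. Define
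$$f(x,\bot)=2^{-\ell-1}T\theta\sum_{i=1}^MP(x_i/T),\qquad f(x,(i,z))=f(x,\bot)+2^{-\ell-1}T\,h_z(x_i/T).$$
These functions are $1$-Lipschitz and $1$-smooth, by Theorem 5.3(1) and the bound $\theta\sqrt M\,T\le1$.

**The data.** Independently for each block, draw a uniform $\sigma^i\in\{0,1\}^N$ and then shares from $\mu_{\sigma^i}$. Include $g$ copies of each of the $MN$ resulting records, and fill the dataset up with $\bot$. Then
$$F(x,D)=2^{-\ell-1}T\theta\sum_iH_i(x_i/T),$$
where $H_i$ is the function $H$ of block $i$. The initial gap is at most $3M\theta T^2\le1$, so $D$ is admissible.

Let $\mathcal E$ be the average of $|q_j(x_i/T)-\sigma^i_j|$ over all $i,j$, where $x=\mathcal A(D)$.

**Privacy makes $\mathcal E$ large.** Fix $i,j$ and all inputs other than $\sigma_j^i$. By the definition of a box, the datasets for $\sigma^i_j=0$ and $\sigma^i_j=1$ can be coupled to differ in only $g$ records. Let $a_0,a_1$ be the expected errors on this bit in the two cases. Group privacy gives
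$$1-a_1\le e\,a_0+e/20,\qquad 1-a_0\le e\,a_1+e/20 .$$
Adding these and averaging, we get $\mathbb E\,\mathcal E\ge(1-e/20)/(1+e)>0.23$.

**A small gradient makes $\mathcal E$ small.** Put $\beta=2^{-\ell-1}\theta\,10^{-6\ell}\sqrt M/5$. If $\|\nabla F(x,D)\|\le\beta$, then at most $M/25$ blocks have $\|\nabla H_i\|>10^{-6\ell}$. Theorem 5.3(2) then gives $\mathcal E\le0.14$.

It follows that $\|\nabla F\|>\beta$ with probability at least $0.09/0.86>1/10$. The same is then true for some fixed $D$.

It remains to bound $\beta$. We have $\theta\ge N/(2n\epsilon)$, $N=10^{-5\ell}d$, $M\ge p/(2d)$ and $d\ge k/(10^5B)$. So, for large $\ell$,
$$\beta\ge10^{-12\ell}\frac{\sqrt{pk}}{n\epsilon}\ge\frac{\sqrt p\,k^{1/2-\eta}}{n\epsilon}.\qquad∎$$

### A.3 Proof of Lemma 5.1

A *cover* of a graph $G$ is a graph with a surjective homomorphism to $G$ that is bijective on the edges at each vertex. We use the following cover $\widehat G$. Its vertices are the pairs $(u,\lambda)\in V(G)\times\mathbb F_2^{E(G)}$. Each edge $e=uu'$ of $G$ joins $(u,\lambda)$ to $(u',\lambda+1_e)$.

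Three properties follow from the definition.

- **(a)** A closed walk in $\widehat G$ projects to a walk that uses every edge an even number of times.
- **(b)** The girth of $\widehat G$ is at least twice that of $G$. Indeed, a cycle projects to a closed non-backtracking walk, whose edges contain a cycle, and (a) applies.
- **(c)** If $(u,\lambda)$ and $(u',\lambda')$ lie in one component, then $\lambda$ and $\lambda'$ differ in at least $\mathrm{dist}_G(u,u')$ coordinates. Indeed, the edge set $\lambda+\lambda'$ has boundary $u+u'$, so it contains a path from $u$ to $u'$.

Call a vertex-weighted graph *$\vartheta$-fragile* if one can delete vertices of total weight at most $\vartheta$ so that every remaining component has weight at most $\vartheta$.

**Lemma A.1.** For every $\vartheta\in(0,1)$ there is $\varkappa>0$ such that every finite connected graph $G$ has a finite cover $\tilde G$ with the following property. If a weighting of $\tilde G$ has total at most $1$ and gives each fiber weight at most $\varkappa$, then $\tilde G$ is $\vartheta$-fragile.

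*Proof.* Put $b=\lceil3/\vartheta\rceil$, $r=\lceil(6b/\vartheta^2)^2\rceil$ and $\varkappa=\vartheta^2/(3r+3)$. By (b), $G$ has a finite connected cover $G'$ of girth greater than $2r+1$. Let $\tilde G$ be a component of $\widehat{G'}$. Call two of its vertices *far* if their projections to $G'$ are at distance greater than $r$.

Choose independent random signs $s_e$ and put $h(u,\lambda)=\sum_{e:\lambda_e=1}s_e$. For a far pair, (c) shows that the difference of the two values of $h$ is a sum of more than $r$ independent signs. Its absolute value is less than $b$ with probability at most $2b/\sqrt r\le\vartheta^2/3$. We can therefore fix the signs so that
$$\sum_{x,x'\text{ far},\ |h(x)-h(x')|<b}w(x)w(x')\le\vartheta^2/3,\tag{1}$$
where the sum is over ordered pairs. We make three deletions, each of weight at most $\vartheta/3$.

First, delete the lightest residue class of $h$ modulo $b$. Since $h$ changes by $1$ along each edge, it varies by less than $b$ on each remaining component.

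Second, consider each component $X$ of weight greater than $\vartheta$. Choose the vertex of $X$ for which the vertices of $X$ far from it have the least total weight, and delete those far vertices. By (1), this costs at most $\vartheta/3$ over all such $X$.

Third, the rest of $X$ projects into a ball of radius $r$ in $G'$, which induces a tree. Root this tree at its center. Call a tree vertex *heavy* if the part of $X$ lying over its subtree has weight greater than $\vartheta$. There are at most $(r+1)w(X)/\vartheta$ heavy vertices. Delete the vertices of $X$ that lie over them. Over all $X$, this costs at most $(r+1)\varkappa/\vartheta=\vartheta/3$.

Each remaining component of $X$ lies over the subtree of a vertex that is not heavy, so it has weight at most $\vartheta$. ∎

**Lemma A.2.** For every $k\ge1$ and $\vartheta\in(0,1)$ there is $\varkappa(k,\vartheta)>0$ such that every finite alphabet has a $k$-player box with the following property. If $w(\Omega)\le1$ and $w(\Omega_{j,a})\le\varkappa(k,\vartheta)$ for all $j,a$, then the adjacency graph of the box is $\vartheta$-fragile.

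The threshold $\varkappa(k,\vartheta)$ does not depend on the alphabet.

*Proof.* For $k=1$, let the share be the input and take $\varkappa=\vartheta$.

For $k\ge2$, put $\varkappa'=\varkappa(k-1,\vartheta/2)$. Apply Lemma A.1, with parameter $\min(\varkappa',\vartheta/2)$, to the complete bipartite graph between the possible inputs of players 1 and 2. Let $\tilde G$ be the resulting cover. Let $\varkappa(k,\vartheta)$ be the smaller of $\varkappa'$ and the threshold given by that lemma.

The new box works as follows. Players 1 and 2 receive their own endpoints of a uniformly random lift of the edge formed by their inputs. Then, for every $X\subseteq V(\tilde G)$, we run an independent $(k-1)$-player box from the induction hypothesis, over a large enough alphabet:

- Its first input is the component of $\tilde G[X]$ that meets the lifted edge, or a default value if there is none. At most one component meets the edge.
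- Its first share goes to those of players 1 and 2 whose endpoint lies in $X$.
- Its other inputs and shares are those of players $3,\dots,k$.

This is a box. Each endpoint alone is uniform on its fiber. Also, whoever receives a share from run $X$ can compute the corresponding input from their own input and endpoint.

Now let $w$ be given. Push the weights of players 1 and 2 forward to $\tilde G$, and let $X$ be the set that survives the deletion in Lemma A.1. Delete the shares whose endpoint is outside $X$, at cost at most $\vartheta/2$. Map each remaining share to its part from run $X$. Adjacent shares map to adjacent or equal shares. Every input of every player of that run receives weight at most $\varkappa'$. Apply the induction hypothesis to run $X$ and pull the deletion back. ∎

A graph is *chordal* if it has no induced cycle of length at least four.

**Lemma A.3.** For all $B$ and $M$ there is a binary-input box for $B$ players with the following property. On any set of at most $M$ shares there is a chordal graph that contains all adjacent pairs and has no edge between $\Omega_{j,0}$ and $\Omega_{j,1}$ for any $j$.

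*Proof.* Let $G_0$ be the hypercube $\{0,1\}^B$, with edges colored by their direction. Put $G_{i+1}=\widehat{G_i}$, with inherited colors. On input $\sigma$, choose a uniform vertex of $G_{M^2}$ over $\sigma$. Player $j$ receives the component of this vertex in the graph with color $j$ deleted, tagged with $j$. This component determines $\sigma_j$. Crossing the edge of color $j$ is a bijection between fibers that flips $\sigma_j$ and preserves all other shares. So this is a box.

Take at most $M$ shares. Their images in $G_i$ are connected subgraphs. Let $I_i$ be the intersection graph of these images, with one vertex for each share. Then $I_0\supseteq I_1\supseteq\dots\supseteq I_{M^2}$, so $I_i=I_{i+1}$ for some $i$. This graph contains all adjacent pairs, because $I_{M^2}$ does. It has none of the forbidden edges, because $I_0$ has none.

Suppose that it has an induced cycle of length $r\ge4$, with images $A_1,\dots,A_r$ in $G_i$. In $G_{i+1}$, choose a common vertex of each two consecutive subgraphs, and join these vertices inside the subgraphs. This gives a closed walk. Its projection has one segment in each $A_t$.

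Let $E^*$ be the set of edges of $A_1$ with exactly one endpoint in $A_2$.

- The first segment runs from $A_r$, which is disjoint from $A_2$, into $A_2$. It uses $E^*$ an odd number of times.
- The second segment stays in $A_2$, so it does not use $E^*$.
- No later segment uses $E^*$, since no $A_t$ with $t\ge3$ meets both $A_1$ and $A_2$.

The total is odd, which contradicts (a). ∎

*Proof of Lemma 5.1.* Let $\varkappa=\varkappa(B,1/8)$. Run the box of Lemma A.3 with $M=\lceil3/\varkappa\rceil$, and call its shares *types*. Use the types as inputs to the box of Lemma A.2. The composition is a box, and adjacent shares have adjacent types.

Let $w$ be balanced. We may assume that $w(\Omega)=1$. Call a type *light* if its weight is at most $\varkappa/3$.

Suppose first that the light types have total weight $W\ge1/3$. Apply Lemma A.2 to $w/W$, restricted to these types. After the deletion, weight at least $7W/8$ remains, in components of weight at most $W/8$. Grouping the components gives a cut whose sides both weigh at least $3W/8\ge1/8$.

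Otherwise, there are at most $M$ remaining types, and they have total weight greater than $2/3$. Take the chordal graph on them from Lemma A.3. Every chordal graph has a tree decomposition whose bags are cliques [7]. Since $w$ is balanced, each bag weighs at most $1/2$. Its complement therefore weighs more than $1/6$.

If all components of the complement of some bag weigh less than $1/20$, we can group them into two sides that each weigh at least $1/20$. If not, choose for each bag a component of its complement of weight at least $1/20$. Point the bag toward the branch of the tree that contains this component. Some two neighboring bags point at each other. Their chosen components share no bag, so they are disjoint and non-adjacent.

In both cases, the shares of the two sets of types form the required cut. ∎

### A.4 Proof of Lemma 5.2

**Encoding.** We first construct a map $\Psi$ from $\mathbb R^m$ to the unit sphere of $\mathbb R^{2r}$, where $r=O(m\log T)$, such that
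$$y,y'\in[-1,1]^m,\quad\|y-y'\|_\infty\ge\alpha\quad\Longrightarrow\quad\|\Psi(y)-\Psi(y')\|\ge\tfrac12 .$$
Take
$$\Psi(y)=r^{-1/2}\big(\cos\langle\omega_a,y\rangle,\ \sin\langle\omega_a,y\rangle\big)_{a\in[r]},$$
with independent $\omega_a\sim\mathcal N(0,\alpha^{-2}I)$. With probability at least $1/2$ we have $\sum_a\|\omega_a\|^2\le2rm/\alpha^2$. In that case $\Psi$ is $\sqrt{2m}/\alpha$-Lipschitz and has second derivatives $T^{O(1)}$.

The squared distance $\|\Psi(y)-\Psi(y')\|^2$ depends only on $y-y'$. When $\|y-y'\|\ge\alpha$, it is an average of $r$ independent variables in $[0,4]$ with mean greater than $3/4$. So it is at least $1/2$, except with probability $e^{-r/128}$. The relevant differences have a net of mesh $\alpha/(5\sqrt{2m})$ and size $(O(m/\alpha))^m$. A union bound over this net gives the required $\Psi$.

For $i\in[m]$, take the function
$$\bar x\mapsto\min\Big\{1,\ \min_{y\in[-1,1]^m}\big(y_i+4\|\bar x-\Psi(y)\|\big)\Big\}.$$
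At $\Psi(y)$ its value is within $\alpha$ of $y_i$. Convolve it with $\mathcal N(0,\alpha^2I/(2r))$ and call the result $\mathrm{dec}_i$. This function is $4$-Lipschitz, takes values in $[-1,1]$, and has second derivatives $T^{O(1)}$. For $y\in[-1,1]^m$,
$$\|\bar x-\Psi(y)\|\le2\alpha\quad\Longrightarrow\quad\|\mathrm{dec}(\bar x)-y\|_\infty\le13\alpha.\tag{2}$$

**Jobs.** The lever has a clock $t\in\mathbb R$. As the clock advances, small multiples of $\xi$ are written into registers and then merged into larger registers.

Let $S=O(\log T)$ be large enough, and put $L_s=2^{s-S}$ for $0\le s\le S$. A *job* of rank $0$ starts at every integer multiple of $L_0/2$. For $s\ge1$, a job of rank $s$ starts at every integer multiple of $3L_s$.

A job $J$ of rank $s$ with start time $a_J$ has $L_J=L_s$ and runs during $[a_J,a_J+3L_J]$. Its *parent* $J^+$ is the first job of rank $\min(s+1,S)$ that starts no earlier than $J$ ends. Thus a job of rank 1 has 12 children, and a job of rank $s\ge2$ has two children of rank $s-1$. A job of rank $S$ also has the preceding job of rank $S$ as a child.

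From the start of $J$ to the end of $J^+$, at most $15L_J$ time passes. Give each rank 32 registers in $\mathbb R^{2r}$, and assign them cyclically to its jobs. For jobs that share a register, these time intervals are then disjoint.

The variable $x$ consists of $t$ and all registers, so $d=O(m\log^2T)$. Let $\bar x_J$ be the content of the register of $J$, divided by $L_J$.

Set $c_J=L_0$ at rank $0$, $c_J=6L_s$ at ranks $0<s<S$, and $c_J=201$ at rank $S$. Define
$$v_J=c_J\,\mathrm{dec}(\bar x_J),\qquad\Sigma_J=\sum_{I:\,I^+=J}v_I,\qquad u_J=\begin{cases}L_0\xi&\text{at rank }0,\\ \Sigma_J&\text{at ranks }0<s<S,\\ \mathrm{cl}(\Sigma_J)&\text{at rank }S.\end{cases}$$
Here $\mathrm{cl}$ acts coordinatewise. It is smooth, odd, nondecreasing, $1$-Lipschitz, bounded by $201$, and equal to the identity on $[-200,200]$. If $\|\xi\|_\infty\le1$, then $\|u_J\|_\infty\le c_J$ for every job.

**The two maps.** Put
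$$\chi_J=\chi\Big(\frac{t-a_J}{L_J}-1\Big),\qquad\theta_J=\chi\Big(\frac{t-a_J}{L_J}\Big)-\chi\Big(\frac{t-a_J}{L_J}-2\Big),\qquad\Delta_J=\bar x_J-\Psi(u_J/c_J).$$
So $\theta_J$ rises in the first third of the job, equals $1$ in the middle third, and falls in the last third. The function $\chi_J$ changes only in the middle third.

Let $\varrho$ be smooth, nondecreasing and $1$-Lipschitz, with $|\varrho''|=O(1/\alpha)$. We require it to be zero on $[0,\alpha]$, to have slope $1$ on $[2\alpha,4]$, and to be constant on $[5,\infty)$. Let $\varsigma(a)=\int_0^a\chi(b-2)\,db$ and $A=2000\Gamma$. Define
$$\Pi=\sum_J(\chi_J-\chi_{J^+})\,v_J,\qquad P=A\sum_JL_J\,\theta_J^2\,\varrho(\|\Delta_J\|)+A\sum_{\text{registers}}L\,\varsigma(\|\bar x\|).$$
In the last sum, $L$ is the scale of the register and $\bar x$ is its content divided by $L$.

At any time, at most 32 jobs of each rank contribute. The ranks below $S$ contribute at most $192$ to each coordinate of $\Pi$. Rank $S$ contributes a convex combination of the values of two consecutive jobs. Hence $\Pi$ is bounded by an absolute constant.

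Since $c_J\le201L_J$, each coordinate of $\Pi$ is $O(S)$-Lipschitz. Only the jobs of rank $0$ involve $\xi$, so $\|\nabla_\xi P\|=O(A2^{-S}\sqrt m/\alpha)\le\nu$. The remaining bounds in part 1 follow from the chain rule.

**The registers at a stationary point.** Assume the hypothesis of part 2. Let $J$ be in its first or middle third. Its register appears in no other active term of the first sum in $P$, because $J^+$ has not started.

Suppose that $\|\Delta_J\|>2\alpha$, and move this register in the unit direction $\Delta_J/\|\Delta_J\|$. The derivative of $P$ is at least $A\theta_J^2/2$, for the following reasons.

- If $\|\Delta_J\|\le4$, the $\varrho$ term contributes $A\theta_J^2$. The $\varsigma$ term contributes a nonnegative amount, since $\|\Psi\|=1$.
- If $\|\Delta_J\|>4$, then $\|\bar x_J\|>3$. The $\varsigma$ term contributes at least $A(\|\bar x_J\|-1)/(\|\bar x_J\|+1)\ge A/2$.

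In the first third, $\Pi$ does not depend on this register. In the middle third, $\langle g,\Pi\rangle$ is $804\Gamma$-Lipschitz in it. Stationarity therefore gives
$$\text{first third: }\ \|\Delta_J\|\le2\alpha\ \text{ or }\ A\theta_J^2\le2\alpha;\qquad\text{middle third: }\ \|\Delta_J\|\le2\alpha.\tag{3}$$

**The clock at a stationary point.** We have
$$\partial_tP=2A\sum_J\theta_J\,(L_J\theta_J')\,\varrho(\|\Delta_J\|).$$
Only jobs in their first third contribute positively. By (3), each contributes $O(\Gamma\sqrt\alpha)$. Thus $\partial_tP\le O(\Gamma S\sqrt\alpha)$, and so
$$\langle g,\partial_t\Pi\rangle\ge-O(\Gamma S\sqrt\alpha).\tag{4}$$

Next, $\partial_t\Pi=\sum_J\chi_J'\,(v_J-\Sigma_J)$, and only jobs in their middle third contribute. By (2) and (3), replacing each $v_J$ by $u_J$ changes the sum by $O(S\alpha)$ in $\ell_\infty$. The terms of the intermediate ranks then vanish, which leaves
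$$\partial_t\Pi=b\,\xi-\chi'_{J_*}\big(\Sigma_{J_*}-\mathrm{cl}(\Sigma_{J_*})\big)+O(S\alpha).$$
Here $J_*$ is the running job of rank $S$, and
$$b=\sum_{J\text{ of rank }0}L_0\chi_J'\ \ge\ \min_{[1/4,3/4]}\chi'\ >0 .$$

Put $\upsilon=b^{-1}\chi'_{J_*}(\Sigma_{J_*}-\mathrm{cl}(\Sigma_{J_*}))$. This vector is bounded by an absolute constant, and (4) gives the required inequality.

Finally, suppose that $\upsilon_i>0$. Then coordinate $i$ of $\Sigma_{J_*}$ exceeds $200$. The two children of rank $S-1$ contribute at most $6$, so the preceding job of rank $S$ has value at least $194$ in this coordinate. By (2) and (3), so does $J_*$. Hence $\Pi_i\ge194-192\ge1$. The case $\upsilon_i<0$ is symmetric. ∎

### A.5 Proof of Theorem 5.3

Fix the box of Lemma 5.1, with share set $\Omega$, and call it the *basic box*. Put
$$\gamma=\frac1{20},\qquad K=2^{14},\qquad R=KB,\qquad\zeta=\frac{\gamma}{K(|\Omega|+C_0+2)},\qquad\alpha=10^{-6\ell}.$$
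Constants hidden in $O(\cdot)$ may depend on $B$, but not on $\ell$.

**Step 1: the network.** For $0\le i\le\ell$, the nodes of level $i$ are the pairs of strings in $[B]^{\ell-i}\times[R]^i$. The nodes of level $0$ are the players. A node $(\mathbf a,\mathbf c\,c)$ has *color* $c\in[R]$. For each $b\in[B]$, it has the child $(\mathbf a\,b,\mathbf c)$ in *slot* $b$. Each node below level $\ell$ has $R$ parents, one of each color, and these parents all have the same children.

We use the following variables, which are converted to Euclidean coordinates in Step 5:

- $y_v\in[-C_0,C_0]^\Omega$ for each node $v$ of level $i\ge1$, collected into a vector $y^{(i)}$;
- a real number $s_i$ for each level $i\ge1$;
- a real number $u_v$ for each node of level $\ell$.

Put $w_v=2\chi(y_v)$ coordinatewise. The node's guess for slot $b$, and its error on a share, are
$$q_{v,b}=\frac{(w_v+\zeta)(\Omega_{b,1})}{(w_v+\zeta)(\Omega_{b,0}\cup\Omega_{b,1})},\qquad\mathrm{err}_v(\omega)=|q_{v,b}-\beta|\quad\text{for }\omega\in\Omega_{b,\beta}.$$
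The weighting $\tilde w_v=(w_v+\zeta)\,\mathrm{err}_v$ is balanced, and it is a continuous function of $w_v\in[0,2]^\Omega$.

For a node $v$ below level $\ell$, let $\bar q_v$ be the average of its parents' guesses for its slot. At level $\ell$, put $\bar q_v=\chi(u_v)$. The output map of the theorem is $q_j=\bar q_j$.

**Step 2: cells, contexts and names.** Let $M=2|\Omega|$. Take a cubical grid of mesh $h$ in $\mathbb R^\Omega$, together with its translates by $(mh/M)\mathbf 1$ for $m\in\mathbb Z_M$. By Lemma 5.1 and uniform continuity, we can choose $h$ so that every cell $Q$ of every grid has a cut $(V_0^Q,V_1^Q)$ satisfying
$$\tilde w(V^Q_\beta)\ge\gamma\,\tilde w(\Omega)-\zeta\qquad\text{for all }w\in Q\cap[0,2]^\Omega\text{ and }\beta\in\{0,1\}.\tag{5}$$

Choose smooth functions $g_m,g_m^+:\mathbb R^\Omega\to[0,1]$ as follows. The function $g_m$ equals $1$ at distance at least $h/(2M)$ from the walls of grid $m$. The function $g_m^+$ equals $1$ on the support of $g_m$ and vanishes near those walls. Each coordinate of a point is closer than $h/(2M)$ to the walls of at most one grid. Hence
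$$\sum_mg_m\ge M/2.\tag{6}$$

Write $m(s)=\lfloor s\rfloor\bmod M$. Let $\theta:\mathbb R\to[0,1]$ be smooth and $1$-periodic, zero near the integers, and equal to $1$ on $[1/4,3/4]$. Let $\kappa:\mathbb R\to[0,1]$ be smooth, zero on $[-1/4,1/4]$, and equal to $1$ outside $(-1/2,1/2)$.

Put $a_v=1$ at level $0$. For a node $v$ of level $i\ge1$ and color $c$, define
$$o_v=\prod_{v'\text{ child of }v}\kappa\big((R+2)a_{v'}-c\big),\qquad a_v=o_v\,\theta(s_i)\,g^+_{m(s_i)}(w_v),\qquad\lambda_v=\chi\big((R+2)a_v-R-1\big).$$
Each child makes its factor differ from $1$ for at most one color. Therefore
$$\text{at most a fraction }B/R=1/K\text{ of the parents of any node have }o_v\ne1.\tag{7}$$

Nodes of level $0$ have a fixed *name*. At higher levels we define two discrete labels.

- When $o_v>0$, the *context* of $v$ is the list of its children with $(R+2)a_{v'}>c$, together with their names.
- When $a_v>0$, the *name* of $v$ consists of its context and the cell of grid $m(s_i)$ that contains $w_v$.

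There are finitely many possible contexts and names. By induction on the level, the name is locally constant where $a_v>0$. Consequently, $o_v$ vanishes near any point where the context changes, and $\lambda_v$ vanishes near any point where the name changes. Also, if $\lambda_v>0$, then $v$ is listed in the context of each parent that has a context.

None of the quantities defined so far depends on the data.

**Step 3: the box for $N$ players.** We assign a *bit* and a set of *holders* to every possible name of every node. At level $0$, player $j$ is the only holder of its own name, and the bit is $\sigma_j$.

For each node $v$ of level $i\ge1$ and each possible context $\mathcal C$, run an independent copy of the basic box.

- If the child in slot $b$ is listed in $\mathcal C$, the input of slot $b$ is the bit of its listed name. The share of slot $b$ goes to all holders of that name.
- If the child is not listed, the input is $0$ and nobody receives the share.

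The holders of the name $(\mathcal C,Q)$ are the players who received a share in $V_0^Q\cup V_1^Q$ from this run. Its bit is the side on which these shares lie, or $0$ if there are none. This is well defined because $(V_0^Q,V_1^Q)$ is a cut.

The share $z_j$ of player $j$ consists of $j$, $\sigma_j$, and everything that $j$ receives.

To see that this is a box, fix a set $J$ of players and generate its view one level at a time. A holder can read the bit from its own share. So the view of $J$ below level $i$ determines which shares of level $i$ it receives, and the inputs of those slots. By the defining property of the basic box, this determines the conditional law of those shares. Hence the law of the whole view depends only on $\sigma_J$.

**Step 4: the potential.** Let $(v_0,\dots,v_\ell)$ be a uniformly random upward path from a player $v_0$. From now on, $\mathbb E$ refers only to this path, and the shares are fixed.

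Put $\rho_0=1$ and $\beta_0=\sigma_{v_0}$. For $i\ge1$, define
$$\pi_i=\rho_{i-1}\,o_{v_i},\qquad\rho_i=\pi_i\,\lambda_{v_i}\,\mathrm{err}_i\,\mathbf 1[\omega_i\in V_0^Q\cup V_1^Q].$$
Here $\omega_i$ is the player's share for the current context of $v_i$, $\mathrm{err}_i=\mathrm{err}_{v_i}(\omega_i)$, and $Q$ is the current cell of $v_i$.

By induction, $\omega_i$ exists whenever $\pi_i>0$. Likewise, whenever $\rho_i>0$, the player holds the current name of $v_i$, and we let $\beta_i$ be its bit. A product with a zero factor is read as zero.

Let $\psi$ be smooth and $1$-periodic, with $0\le\psi\le4$, support in $[1/4,3/4]$ modulo $1$, and integral $1$ over a period. Let $\mathrm{saw}_m$ be an $M$-periodic function with
$$\mathrm{saw}_m'(s)=-1/M+\psi(s)\,\mathbf 1[m(s)=m].$$
Let $\iota$ be smooth, with $0\le\iota'\le1$, $\iota'=1$ on $[-1,2]$, and $\iota'$ compactly supported. Put $\Phi(y)=\sum_\omega\int_0^{y(\omega)}2\chi$, so that $\nabla\Phi(y_v)=w_v$. For $1\le i\le\ell$, define
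$$\begin{aligned}\phi_{2i}&=\pi_i\big(\Phi(y_{v_i})-y_{v_i}(\omega_i)\big),\\ \phi_{2i+1}&=\pi_i\,\mathrm{err}_i\sum_mg_m(w_{v_i})\,\mathrm{saw}_m(s_i),\\ \phi_{2\ell+2}&=\rho_\ell\,(1-2\beta_\ell)\,\iota(u_{v_\ell}),\end{aligned}$$
and put $\phi=\sum_{t=2}^{2\ell+2}\Lambda^{-t}\phi_t$, where the constant $\Lambda$ is chosen below. By Step 2, these are smooth functions of the variables. They depend on the data only through $z_{v_0}$.

Write $X_{2i}=y^{(i)}$, $X_{2i+1}=s_i$ and $X_{2\ell+2}=u$. Then $\phi_{t'}$ depends only on the $X_t$ with $t\le t'$.

Let $t\in\{2i,2i+1\}$ and $t'\ge t$. The term $\phi_{t'}$ contains the factor $\rho_{i-1}$, which does not depend on $X_t$. Each quantity at a node is a function, with $O(1)$ derivatives, of $O(1)$ variables and of quantities at its children. The chain rule therefore gives
$$\|\nabla_{X_t}\phi_{t'}\|_1\le C_1^{\,t'-t+1}\rho_{i-1}$$
for a constant $C_1=C_1(B)$. We can thus fix $\Lambda=\Lambda(B)$ and $\Gamma=\Gamma(B)$ so that
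$$\Lambda^t\Big\|\nabla_{X_t}\sum_{t'>t}\Lambda^{-t'}\phi_{t'}\Big\|_1\le\zeta\rho_{i-1},\qquad\Lambda^t\|\nabla_{X_t}\phi\|_1\le\Gamma.\tag{8}$$
The same argument bounds all second derivatives by $N^{O(1)}$.

**Step 5: Euclidean coordinates.** Define a direction $\xi^{(i)}$ for $y^{(i)}$ by
$$\xi_v(\omega)=\lambda_v\,\mathrm{err}_v(\omega)\Big(\gamma-\sum_{\beta\in\{0,1\}}\mathbf 1[\omega\in V_\beta^Q]\,|\bar q_v-\beta|\Big),$$
where $Q$ is the current cell of $v$. This direction is smooth, takes values in $[-1,1]$, and does not depend on the data.

For each level, take a lever $(\Pi_i,P_i)$ from Lemma 5.2 with parameters $\dim y^{(i)}$, $\Gamma$, $2\alpha$ and $\nu$. The Euclidean variable is $x=((x_i,t_i)_{i\in[\ell]},x_{\rm top})$, and we set
$$y^{(i)}=\Pi_i(\Lambda^{2i}x_i),\qquad s_i=\Lambda^{2i+1}t_i,\qquad u=\Lambda^{2\ell+2}R^{\ell/2}x_{\rm top}.$$
Let $\varsigma$ be smooth and convex, zero on $[0,1]$, with $|\varsigma'|=2$ outside $[-1,2]$. Define
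$$h_{z_j}=\mathbb E[\phi\mid v_0=j],\qquad P=\sum_i\Lambda^{-2i}P_i(\Lambda^{2i}x_i,\xi^{(i)})+\Lambda^{-2\ell-2}R^{-\ell}\sum_v\varsigma(u_v).$$

The Jacobian of $\xi$ with respect to $x$ has norm at most $N^{O(1)}\log(1/\nu)$. We can therefore choose $\nu=N^{-O(1)}$ so that the part of $\nabla P$ that passes through $\xi$ has norm at most $\alpha$.

We now check part 1 of the theorem. Each level has at most $NK^\ell$ nodes, so the dimension is $O(\ell^3NK^\ell)$. This is at most $d$ for large $\ell$, and we pad with unused coordinates.

By (8) and Lemma 5.2(1), the gradient of $h_z$ has norm $O(\ell)$ in each block $(x_i,t_i)$. Given $v_0$, the node $v_\ell$ is uniform among $R^\ell$ nodes, so the gradient in $x_{\rm top}$ has norm at most $1$. Thus $h_z$ is $2^\ell$-Lipschitz for large $\ell$. The other quantities in part 1 are $N^{O(1)}$ by the chain rule.

**Step 6: stationary points.** Suppose that $\|\nabla H(x)\|\le\alpha$. With $\xi$ frozen at its current value, the gradient has norm at most $2\alpha$. Put
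$$r_i=\mathbb E\rho_i,\qquad e_i=\mathbb E\big[\rho_i\,|\bar q_{v_i}-\beta_i|\big].$$
We have $r_0=1$, and we must show that $e_0\le1/10$.

*The top level.* Let $r_v=\mathbb E[\rho_\ell\mid v_\ell=v]$. When $r_v>0$, let $\beta_v$ be the bit of the current name of $v$. The gradient in coordinate $v$ of $x_{\rm top}$ is $R^{-\ell/2}\Delta_v$, where
$$\Delta_v=(1-2\beta_v)\,r_v\,\iota'(u_v)+\varsigma'(u_v).$$
If $\beta_v=1$ and $u_v<1$, then $\Delta_v\le-r_v$. If $\beta_v=0$ and $u_v>0$, then $\Delta_v\ge r_v$. In the remaining cases, $\bar q_v=\beta_v$. So $r_v|\bar q_v-\beta_v|\le|\Delta_v|$, and Cauchy-Schwarz gives
$$e_\ell\le2\alpha.\tag{9}$$

*Passing to a parent.* Fix $i\ge1$. If $\pi_i>0$, then $\mathrm{err}_i$ is the error of the guess that $v_i$ makes for $\beta_{i-1}$. The function $|\cdot-\beta_{i-1}|$ is affine on $[0,1]$, and $\bar q_{v_{i-1}}$ is the average of the parents' guesses. Hence (7) gives
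$$e_{i-1}-r_{i-1}/K\le\mathbb E[\pi_i\,\mathrm{err}_i]\le e_{i-1},\qquad r_i\le e_{i-1}.\tag{10}$$

*The coordinate $t_i$.* By (8), stationarity in $t_i$ gives
$$\mathbb E\Big[\pi_i\,\mathrm{err}_i\Big(\psi(s_i)\,g_{m(s_i)}(w_{v_i})-\frac1M\sum_mg_m(w_{v_i})\Big)\Big]\ge-\zeta r_{i-1}-2\alpha .$$
If $\psi(s_i)g_{m(s_i)}(w_v)>0$ and $o_v=1$, then $\lambda_v=1$. Using $\psi\le4$, together with (6), (7) and (10), we obtain
$$\mathbb E[\pi_i\lambda_{v_i}\mathrm{err}_i]\ge\frac{e_{i-1}}8-\frac{2r_{i-1}}K-\alpha.\tag{11}$$

*The block $x_i$.* Let $g=\Lambda^{2i}\nabla_{y^{(i)}}\mathbb E\phi$ and $g^0=\nabla_{y^{(i)}}\mathbb E\phi_{2i}$. By (8), $\|g\|_1\le\Gamma$ and $\|g-g^0\|_1\le\zeta r_{i-1}$. Since $\pi_i$ does not depend on $y^{(i)}$,
$$g^0(v,\omega)=\mathbb E\big[\pi_i\,\mathbf 1[v_i=v]\,(w_v(\omega)-\mathbf 1[\omega_i=\omega])\big].$$

Lemma 5.2(2) gives $\langle g,\xi^{(i)}-\upsilon\rangle\ge-\tau$, where $\tau=O(\ell\sqrt\alpha)$ and we may take $\tau\ge2\alpha$. If $y_v(\omega)\ge1$, then $w_v(\omega)=2$ and $g^0(v,\omega)\ge0$. If $y_v(\omega)\le-1$, then $w_v(\omega)=0$ and $g^0(v,\omega)\le0$. So $\langle g^0,\upsilon\rangle\ge0$, and
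$$\langle g^0,\xi^{(i)}\rangle\ge-\tau-(C_0+1)\zeta r_{i-1}.$$

On the other hand, (5) gives
$$\langle w_v+\zeta,\xi_v\rangle=\lambda_v\big(\gamma\tilde w_v(\Omega)-\bar q_v\,\tilde w_v(V_0^Q)-(1-\bar q_v)\,\tilde w_v(V_1^Q)\big)\le\zeta .$$
Hence $\langle w_v,\xi_v\rangle\le(|\Omega|+1)\zeta$. By the definitions of $\rho_i$ and $\xi$,
$$\mathbb E[\pi_i\,\xi_{v_i}(\omega_i)]=\gamma\,\mathbb E[\pi_i\lambda_{v_i}\mathrm{err}_i]-e_i .$$
Since $\langle g^0,\xi^{(i)}\rangle=\mathbb E[\pi_i(\langle w_{v_i},\xi_{v_i}\rangle-\xi_{v_i}(\omega_i))]$, the choice of $\zeta$ yields
$$\gamma\,\mathbb E[\pi_i\lambda_{v_i}\mathrm{err}_i]\le e_i+\gamma r_{i-1}/K+\tau.\tag{12}$$

*Conclusion.* Combining (11) and (12) gives
$$e_{i-1}\le160\,e_i+24\,r_{i-1}/K+170\,\tau.\tag{13}$$

We claim that $e_i\le r_i/320+660^{\ell-i}\tau$ for all $i$. For $i=\ell$ this follows from (9). Suppose that it holds for $i$. Substituting it into (13), and using $r_i\le e_{i-1}$, gives
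$$\tfrac12e_{i-1}\le24\,r_{i-1}/K+(160\cdot660^{\ell-i}+170)\,\tau .$$
Since $48/K\le1/320$, the claim holds for $i-1$.

Finally, $\tau=O(\ell\,10^{-3\ell})$. Therefore $e_0\le1/320+660^\ell\tau\le1/10$ for large $\ell$. ∎
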